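\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Relative Entropy, Its Dual, and the\\ Fluctuations of Symmetric Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entropy used for inference should rank distributions and also say how
probable they are. We ask which entropies can do both, in the sense of being
the large deviation exponent of a coarse-grained random state on $N$
microstates. The law of the state is invariant under all permutations (the
classical case) or all unitaries (the quantum case) and is otherwise
arbitrary. When the scale $\alpha$ of the exponent is small compared with the
number of parameters, $N$ or $N^2$, we find all such entropies. The classical
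ones arise by maximizing the relative entropy over hidden variables; the
quantum ones arise in the same way from its dual. For entropies
$-\sum m\,\varphi(p/m)$, with $\varphi$ differentiable and strictly convex,
this yields an explicit necessary and sufficient condition. The
R\'enyi--Tsallis ranking of order $\delta$ occurs exactly for $\delta\le1$ in
the classical case and $\delta\le0$ in the quantum case, and these limits
persist when $\alpha$ is comparable to the number of parameters. The von
Neumann entropy can govern the fluctuations of a fixed subsystem with at least
three levels, in a unitarily invariant ensemble, if and only if
$\alpha/N^2\to\infty$.
\end{abstract}

\section{Introduction}

The method of maximum entropy \cite{Jaynes} chooses, among the distributions
$p$ allowed by some constraints, the one ranked highest by a functional of $p$
and of the prior $m$. The axioms of Shore and Johnson \cite{SJ} point to the
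relative entropy,
\begin{equation}
S[p|m]=-\sum_x p(x)\log\frac{p(x)}{m(x)} ,
\end{equation}
but a weaker reading of the same axioms admits the R\'enyi entropies
\cite{Uffink,JK}. Caticha \cite{Caticha} found that an equally plausible axiom
about marginals leads to the dual entropy,
\begin{equation}
\tilde S[p|m]=S[m|p]=\sum_x m(x)\log\frac{p(x)}{m(x)} .
\end{equation}
He concluded that induction has no single theory, although he saw little use
for $\tilde S$. He left open which other entropies are legitimate, and in
particular the status of the family
\begin{equation}
S_\delta[p|m]=\frac{1}{\delta(1-\delta)}
\Big(\sum_x p(x)^\delta m(x)^{1-\delta}-1\Big),
\end{equation}
which contains $S_1=S$ and $S_0=\tilde S$ as limits.

The same paper gives a theory of inference a second task. Besides selecting a
posterior it must say how strongly the other candidates are excluded. The
answer there, as in \cite{Skilling}, is a probability over distributions
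proportional to the exponential of the entropy. Our purpose is to use this
second task to decide between entropies. On one fixed sample space it decides
nothing, because any function can be exponentiated. But a sample space is a
coarse description of a finer one, and the probabilities assigned to different
coarse descriptions should come from one assignment on the finer space. Sibisi
and Skilling \cite{SS} stressed how restrictive this is. We ask which entropies
are compatible with it when the finer space has no preferred coordinates.

Many examples are known. Boltzmann's counting argument, in the form of Sanov's
theorem, gives $S$. The Dirichlet process gives $\tilde S$ \cite{LS}, and its
two-parameter extension gives entropies of R\'enyi type \cite{Feng}.
Independent random weights give the entropies whose integrand is the Legendre
transform of a cumulant function. This is the basis of maximum entropy on the
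mean \cite{GG} and of the extensive catalogue of Broniatowski and Stummer
\cite{BS}. Certain correlated priors were treated by Csisz\'ar, Gamboa and
Gassiat \cite{CGG}. Trashorras and Wintenberger \cite{TW} computed the exponent
at speed $N$ for $N$ exchangeable weights whose empirical measure obeys a
suitable large deviation principle. In quantum theory Wakakuwa \cite{Wak}
showed that the reduced state of a random pure state has exponent $\tilde S$;
related results are in \cite{MGE,BBJ}.

These works start from a mechanism and compute its entropy. An entropy missing
from their lists might still be produced by some other, strongly correlated,
mechanism. This possibility matters, because strong correlations are the usual
reason offered for generalized entropies. We prove a converse that covers every
symmetric mechanism, provided the fine description has many more parameters
than the scale of the exponent.

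The answer (Sections 2 and 3) is built from the two entropies of
\cite{Caticha}. With permutation symmetry every possible entropy is a maximum
of $S$ over hidden variables. With unitary symmetry the same holds for
$\tilde S$. Of the family $S_\delta$ one half-line survives in each case, and
its endpoint is $S$ or $\tilde S$. In Section 4 we find the exact scale at
which the other $S_\delta$, and the von Neumann entropy, become possible.
Section 5 has remarks on continuous spaces, on density matrices, and on the
sources of the methods. In Section 6 we show that the entropies $S$ and
$\tilde S$ determine the microscopic form of a fluctuation. Section 7
concludes.

\section{Entropy as the logarithm of a probability}

A \emph{system} is a finite set $X$ with a strictly positive prior distribution
$m$. We write $\langle f,p\rangle=\sum_x f(x)p(x)$, use $|\cdot|$ for the
$\ell^1$ norm, and denote the unit mass at a point $x$ by $\Delta_x$.

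The fine description is an $N\times N$ density matrix $W$, which in the
classical case is diagonal. Our uncertainty about it is described by an
\emph{ensemble}, that is, by a probability law for $W$. We consider a sequence
of ensembles of sizes $N=N_n\to\infty$, together with numbers
$\alpha=\alpha_n\to\infty$ which we call the \emph{confidence}. The index $n$
will usually be omitted.

For each system divide $\{1,\dots,N\}$ into cells labelled by $x\in X$, of sizes
$N_x$ with $N_x/N\to m(x)$. Any such choice will do. The coarse description is
the random distribution
\[
p_n(x)=\sum_{i\in\text{cell }x}W_{ii}.
\]
We impose three requirements.

\medskip
\textbf{Axiom A: Symmetry.} \emph{The ensemble prefers no coordinates.}

\noindent In the classical case the law of $W$ is invariant under permutations
of the microstates. In the quantum case it is invariant under
$W\mapsto UWU^\dagger$ for all unitary $U$. Nothing is assumed about the joint
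law of the eigenvalues.

\medskip
\textbf{Axiom B: Boltzmann's principle.} \emph{The probability of $p$ is about
$e^{\alpha H[p|m]}$.}

\noindent Precisely, for every system and every $p$,
\begin{equation}
\lim_{\eta\to0}\,\lim_{n\to\infty}\frac1\alpha\log\Pb\big(|p_n-p|<\eta\big)
=H[p|m]\in[-\infty,0], \label{ldp}
\end{equation}
whether the inner limit is read as $\liminf$ or as $\limsup$. On a compact
space this is the large deviation principle with rate $-H$ \cite[Sec.~4.1]{DZ},
and $H$ is upper semicontinuous. We say that $p_n$ \emph{has entropy} $H$.

\medskip
\textbf{Axiom C: Fine resolution.} \emph{The confidence is small compared with
the number of unknowns.}

\noindent Put $g=1$ in the classical case and $g=N$ in the quantum case, so
that $W$ has $gN-1$ real parameters. We require $\alpha/(gN)\to0$. For a
classical continuous space this costs nothing (Section 5.1), and without some
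such condition there is no restriction on the usual entropies (Section 4).

\medskip
We call $H$ \emph{quantifiable}, in the classical or the quantum sense, if some
sequence of ensembles satisfies the three axioms with this $H$. To treat both
cases at once let
\[
S_*=S\quad\text{(classical)},\qquad S_*=\tilde S\quad\text{(quantum)}.
\]

The answer involves the following parameters. Let $\Omega$ be the set of pairs
$\omega=(\rho,a)$, where $\rho$ is a probability measure on $[0,\infty]$ and
$a_1\ge a_2\ge\dots\ge0$ satisfy $\sum_ja_j\le\rho\{\infty\}$. In the quantum
case we require $a=0$. With weak convergence of $\rho$ and termwise convergence
of $a$, the space $\Omega$ is compact and metrizable. The measure $\rho$ will
record how the mass of $W$ is shared among eigenvalues of size $g\beta/\alpha$.
The $a_j$ will be macroscopic masses that cannot be split between cells. Let
$C_\omega$ be the compact set of all vectors
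\[
\sum_j a_j\Delta_{x_j}+\Big(\rho\{\infty\}-\sum_ja_j\Big)q ,
\]
with $x_j\in X$ and $q$ a distribution on $X$. Define
\begin{equation}
H_\omega[p|m]=\max\Big\{\int_{(0,\infty)}\frac{\rho(d\beta)}{\beta}\,
S_*[q_\beta|m]\ :\ p-\int_{[0,\infty)}\rho(d\beta)\,q_\beta\in C_\omega\Big\}.
\label{Homega}
\end{equation}
The maximum is over measurable families of distributions $q_\beta$ with
$q_0=m$, and it is $-\infty$ if there is no such family. This is a problem of
maximizing $S_*$ on the larger space $X\times(0,\infty)$, relative to the
measure $m(x)\rho(d\beta)/\beta$.

\begin{theorem}\label{main}
An entropy $H$ is quantifiable if and only if there is a lower semicontinuous
$J:\Omega\to[0,\infty]$ with $\min J=0$ such that, for every system,
\begin{equation}
H[p|m]=\max_{\omega\in\Omega}\big\{H_\omega[p|m]-J(\omega)\big\}. \label{rep}
\end{equation}
Every such $H$ can be realized with any prescribed $N$ and $\alpha$ for which
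$\alpha/g\to\infty$ and $\alpha/(gN)\to0$.
\end{theorem}

The first consequence concerns posteriors. The maximizer of
$\langle f,q\rangle+S_*[q|m]$ is the \emph{canonical distribution}
\begin{equation}
\gamma(f)=\frac{m\,e^{f}}{\langle e^f,m\rangle}\quad\text{(classical)},\qquad
\gamma(f)=\frac{m}{z-f}\quad\text{(quantum)}, \label{canon}
\end{equation}
where $z=z(f)>\max f$ is fixed by normalization.

\begin{corollary}\label{post}
Let $H$ be quantifiable. Suppose $p$ is the unique maximizer of $H[q|m]$ subject
to $\langle f,q\rangle\ge A$, and that $H[p|m]>-\infty$. Then
\[
p=\int_{[0,\infty)}\nu(d\beta)\,\gamma(\beta f)+c ,
\]
where $\nu$ is a positive measure and $c\ge0$ is supported where $f$ is
largest.
\end{corollary}

In the classical case these mixtures over temperatures are the superstatistical
distributions of Beck and Cohen \cite{BC}. Here their form follows from the
axioms.

Next consider the entropies that are local in the sense of \cite{Caticha},
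\[
H_\varphi[p|m]=-\sum_x m(x)\,\varphi\Big(\frac{p(x)}{m(x)}\Big).
\]
Throughout, $\varphi$ is differentiable and strictly convex on $(0,\infty)$,
with $\varphi(1)=\varphi'(1)=0$ and $\varphi(0)=\varphi(0+)\le\infty$. Let
$E_\varphi$ be the inverse of $\varphi'$, defined on the open interval
$I=\varphi'((0,\infty))$. It replaces the exponential in the maximum entropy
distributions. For $S_*$ itself this function is
\[
E_*(t)=e^t\quad\text{(classical)},\qquad
E_*(t)=\frac1{1-t},\ \ t<1\quad\text{(quantum)}.
\]
Since the choice of a posterior uses only the order of preference, we also
allow any $H$ with the \emph{same ranking} as $H_\varphi$. This means that, on
every system, $H[p|m]\ge H[q|m]$ if and only if
$H_\varphi[p|m]\ge H_\varphi[q|m]$.

\begin{theorem}\label{local}
In each of the two cases the following are equivalent.
\begin{enumerate}
\item[(i)] $H_\varphi$ is quantifiable.
\item[(ii)] Some quantifiable $H$ has the same ranking as $H_\varphi$.
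\item[(iii)] There is a probability measure $\mu$ on $(0,\infty)$ such that
\begin{equation}
E_\varphi(t)=\int\mu(db)\,E_*(bt)\qquad\text{for all }t\in I. \label{kernel}
\end{equation}
In the quantum case $\mu$ is to be carried by $(0,1/\sup I]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{delta}
The entropy $S_\delta$, or its ranking, is classically quantifiable if and only
if $\delta\le1$. It is quantifiable in the quantum sense if and only if
$\delta\le0$.
\end{corollary}

\section{The proofs}

We use three standard facts from \cite{DZ}. First, any sequence of random
points of a compact metric space has a subsequence that obeys a large deviation
principle at the given speed (Lemma 4.1.23). Second, under a continuous map the
entropy is maximized over preimages (the contraction principle). Third, if
$\alpha^{-1}\log\E\,e^{\alpha\langle f,y_n\rangle}$ converges for all $f$ to a
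finite differentiable function $\Lambda(f)$, then $y_n$ has entropy
$\inf_f\{\Lambda(f)-\langle f,y\rangle\}$ (the G\"artner--Ellis theorem).

By Axiom A we may write $W=\sum_jw_ju_ju_j^\dagger$. Here
$w_1\ge w_2\ge\dots$ are the eigenvalues, or \emph{weights}. The frame
$u_1,\dots,u_N$ is independent of them and consists of the columns of a
uniformly random permutation matrix or unitary matrix. Then
\[
p_n=\sum_jw_jv_j,\qquad v_j(x)=\sum_{i\in\text{cell }x}|u_j(i)|^2 .
\]
We attach to the weights the quantities
\[
\beta_j=\frac{\alpha w_j}{g},\qquad \rho_n=\sum_jw_j\Delta_{\beta_j},
\]
and put $\omega_n=(\rho_n,w)$ in the classical case and $\omega_n=(\rho_n,0)$
in the quantum case. These points lie in the compact space
$\mathrm{Prob}[0,\infty]\times[0,1]^{\mathbb N}$. Every limit point of possible
values of $\omega_n$ lies in $\Omega$, because a classical weight with a
positive limit has $\beta_j\to\infty$.

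\subsection{The generating function}

Let $\psi(f)=\max_q\{\langle f,q\rangle+S_*[q|m]\}$. It is convex and
differentiable, with gradient $\gamma(f)$. Explicitly,
$\psi(f)=\log\langle e^f,m\rangle$ in the classical case and
$\psi(f)=z-1-\langle\log(z-f),m\rangle$ in the quantum case. The function
\[
K_\beta(f)=\psi(\beta f)/\beta
=\max_q\{\langle f,q\rangle+S_*[q|m]/\beta\}
\]
is nondecreasing in $\beta$. It extends continuously to $[0,\infty]$, with
$K_0(f)=\langle f,m\rangle$ and $K_\infty(f)=\max f$.

Fix $f$. Call a sequence of Hermitian matrices $F$ of size $N'=N-o(N)$,
diagonal in the classical case, \emph{admissible} if their eigenvalues lie in
$[\min f,\max f]$ and the distribution of the eigenvalues converges to that of
$f$ under $m$. The basic example equals $f(x)$ on cell $x$; for it
$u_j^\dagger Fu_j=\langle f,v_j\rangle$. By the interlacing of eigenvalues,
compression to the orthogonal complement of $o(N)$ vectors of a frame preserves
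admissibility. Consequently a limit proved for all admissible sequences holds
after conditioning on $o(N)$ vectors of the frame. It holds uniformly in the
conditioning, since otherwise the offending compressions would form an
admissible counterexample.

\begin{lemma}\label{laplace}
Let $F$ be admissible, let $u_1,\dots,u_{N'}$ be a uniformly random frame, and
put $\xi_j=u_j^\dagger Fu_j$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$, uniformly in $\beta\ge\varepsilon$,
$(g\beta)^{-1}\log\E\,e^{g\beta\xi_1}\to K_\beta(f)$.
\item[(b)] Assume Axiom C. If the weights are deterministic,
$\sum_{j\le N'}w_j\le1$, and $\rho_n\to\rho$ weakly on $[0,\infty]$, then
\[
\frac1\alpha\log\E\exp\Big(\alpha\sum_jw_j\xi_j\Big)\ \longrightarrow\
\Lambda_\rho(f):=\int_{[0,\infty]}\rho(d\beta)\,K_\beta(f).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both sides are nondecreasing in $\beta$ and at most $K_\infty(f)$, and the
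limit is continuous on $[\varepsilon,\infty]$. It is therefore enough to treat
a fixed $\beta$. The classical case is then immediate.

In the quantum case we may replace $g=N$ by $N'$. Let $F_i$ be the eigenvalues,
$z=z(\beta f)$, and $b_i=z-\beta F_i$. The $b_i$ lie between two positive
constants. In an eigenbasis of $F$ the vector $y_i=|u_1(i)|^2$ is uniform on
the simplex, and $\beta\xi_1=z-\langle b,y\rangle$. If the $\tau_i$ are
independent standard exponential variables, the normalized vector proportional
to $(\tau_i/b_i)$ has density $\langle b,y\rangle^{-N'}\prod_ib_i$ with respect
to the uniform law. Hence
\[
\E\,e^{N'\beta\xi_1}=e^{N'z}\Big(\prod_ib_i^{-1}\Big)\,\E\,(Te^{-T})^{N'},
\qquad T=\frac{\sum_i\tau_i}{\sum_i\tau_i/b_i}.
\]
The average of $1/b_i$ tends to $1$ by the definition of $z$, so $T\to1$ in
probability. Since $te^{-t}$ is largest at $t=1$, the last expectation is
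$e^{-N'+o(N)}$. This gives the limit $\psi(\beta f)$.

(b) We first bound the fluctuations due to small weights. Let
$R=\sum_{j\le L}c_j\xi_j$, with $c_j\ge0$, be formed from a random frame and a
Hermitian matrix $F$ of any size $L\ge N/2$ and of norm at most $\max|f|$. We
claim that
\begin{equation}
0\le\log\E\,e^{R-\E R}\le\frac Cg\sum_jc_j^2 , \label{subg}
\end{equation}
where $C$ depends only on $f$. The first inequality is Jensen's. For the
second, the Cauchy--Schwarz inequality allows us to assume that at most
$\lceil L/2\rceil$ of the $c_j$ are nonzero. Put them in decreasing order and
let $\bar c_j$ be the average of $c_{j+1},\dots,c_L$. Then
\[
\E[R\,|\,u_1,\dots,u_j]=\sum_{i\le j}c_i\xi_i+
\bar c_j\Big(\Tr F-\sum_{i\le j}\xi_i\Big).
\]
The increments of this martingale are $(c_j-\bar c_j)\zeta_j$, where
$\zeta_j=\xi_j-\E[\xi_j|u_1,\dots,u_{j-1}]$ and $0\le c_j-\bar c_j\le c_j$.
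When $c_j\ne0$ the vector $u_j$ is conditionally uniform in a space of
dimension at least $N/4$. So the conditional mean of $e^{t\zeta_j}$ is at most
$e^{Ct^2/g}$, by Hoeffding's lemma in the classical case and by the
concentration of Lipschitz functions on the sphere \cite{Ledoux} in the quantum
case. Multiplying these bounds proves (\ref{subg}).

Now fix $\varepsilon>0$ and let $k$ be the number of indices with
$\beta_j>\varepsilon$. Then $k\le\alpha/(g\varepsilon)=o(N)$. Condition on
$u_1,\dots,u_k$ and apply (\ref{subg}) to $R=\alpha\sum_{j>k}w_j\xi_j$. Its
conditional mean is $\alpha\sum_{j>k}w_j(K_0(f)+o(1))$, and the right side of
(\ref{subg}) is $C\alpha\sum_{j>k}w_j\beta_j\le C\alpha\varepsilon$. Next
integrate over $u_k,u_{k-1},\dots,u_1$ in turn. By (a),
\[
\E\big[e^{\alpha w_j\xi_j}\,\big|\,u_1,\dots,u_{j-1}\big]
=\exp\big(\alpha w_j(K_{\beta_j}(f)+o(1))\big),
\]
uniformly in $j\le k$ and in the conditioning. The quantity in (b) therefore
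differs from $\sum_jw_jK_{\beta_j}(f)$ by at most
$C\varepsilon+K_\varepsilon(f)-K_0(f)+o(1)$. Let $n\to\infty$ and then
$\varepsilon\to0$.
\end{proof}

We record a consequence for the quantum case. For a strictly positive
distribution $q$ and $r>0$ there are $\eta_0>0$ and $C$ such that, for large
$n$,
\begin{equation}
\Pb\big(|v_j-q|<r\ \big|\ u_1,\dots,u_{j-1}\big)\ge e^{-CN}
\qquad\text{for all }j\le\eta_0N. \label{steer}
\end{equation}
Indeed, along any sequence of conditionings with $j/N\to0$, part (a) and the
G\"artner--Ellis theorem show that $v_j$ has entropy $\tilde S$ at speed $N$.
If (\ref{steer}) failed for $C=1-\tilde S[q|m]$ and every $\eta_0$, we could
select such a sequence violating the large deviation lower bound.

\subsection{Fixed weights}

For $\omega=(\rho,a)\in\Omega$ let $\rho^\circ$ be the restriction of $\rho$ to
$[0,\infty)$. Let $G(y)$ be the supremum of the integral in (\ref{Homega})
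subject to $\int q_\beta\,d\rho^\circ=y$. The families $(q_\beta)$ form a
weakly compact convex subset of $L^2(\rho^\circ)$. The integral is concave and,
by Fatou's lemma, upper semicontinuous in norm, hence also weakly. Thus the
supremum is attained and $G$ is concave and upper semicontinuous. Maximizing
for each $\beta$ separately gives
\begin{equation}
\max_y\{\langle f,y\rangle+G(y)\}=\Lambda_{\rho^\circ}(f),
\quad\text{attained at }y=\int\rho^\circ(d\beta)\,\gamma(\beta f). \label{dual}
\end{equation}
So $G(y)=\inf_f\{\Lambda_{\rho^\circ}(f)-\langle f,y\rangle\}$. The function
$\Lambda_{\rho^\circ}$ is differentiable, by dominated convergence. Finally
$H_\omega[p|m]=\max_{c\in C_\omega}G(p-c)$ is upper semicontinuous, and
\begin{equation}
\max_p\{\langle f,p\rangle+H_\omega[p|m]\}=\Lambda_\rho(f). \label{dual2}
\end{equation}

\begin{lemma}\label{fixed}
Under Axioms A and C, if the weights are deterministic and $\omega_n\to\omega$,
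then $p_n$ has entropy $H_\omega$.
\end{lemma}

\begin{proof}
Choose $B_n\to\infty$ so slowly that the restriction of $\rho_n$ to $[0,B_n]$
converges to $\rho^\circ$. Let $k$ be the number of indices with $\beta_j>B_n$.
Then $gk\le\alpha/B_n$, so $gk=o(\alpha)$ and $k=o(N)$. Write $p_n=c_n+y_n$,
with $c_n=\sum_{j\le k}w_jv_j$. The total mass of $c_n$ tends to
$\rho\{\infty\}$.

Conditionally on $u_1,\dots,u_k$, and uniformly in these vectors, $y_n$ has
entropy $G$. This follows from Lemma \ref{laplace}(b) and the G\"artner--Ellis
theorem. It remains to check two facts about $c_n$: its distance from
$C_\omega$ tends to zero uniformly, and it falls in any given neighborhood of a
point of $C_\omega$ with probability $e^{-o(\alpha)}$. The first gives the
upper bound in (\ref{ldp}), with $H=\max_{c\in C_\omega}G(p-c)$, and the second
gives the lower bound.

In the quantum case $C_\omega$ consists of all $\rho\{\infty\}q$, so the first
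fact is clear. For the second we may take $q>0$. By (\ref{steer}) all of
$v_1,\dots,v_k$ are close to $q$ with probability at least
$e^{-CNk}=e^{-o(\alpha)}$.

In the classical case every assignment of the $k$ weights to cells has
probability at least $(\min m/2)^k=e^{-o(\alpha)}$. Given $\eta>0$, let $l$ be
the least integer with $\sum_{j>l}a_j<\eta$. For large $n$ we have $l\le k$,
the first $l$ weights are close to $a_1,\dots,a_l$, and each later weight is
below $\eta$. The weights $w_{l+1},\dots,w_k$ can thus be divided among the
cells in any proportions, up to an error $O(\eta)$. So the set of possible
values of $c_n$ converges to $C_\omega$ in Hausdorff distance, and both facts
follow.
\end{proof}

\subsection{Random weights}

We now prove Theorem \ref{main}. Suppose the axioms hold. Pass to a subsequence
along which $\omega_n$ has an entropy $-J$. Then $J$ is lower semicontinuous,
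has minimum zero, and is infinite outside $\Omega$. It does not depend on the
system.

Fix $\omega\in\Omega$, $p$ and $\eta>0$, and consider
\[
\frac1\alpha\log\Pb\big(|p_n-p|<\eta\ \big|\ w\big).
\]
Lemma \ref{fixed} applies to every subsequence of weights with
$\omega_n\to\omega$. Hence, as $n\to\infty$ and $\omega_n\to\omega$ in any
manner, all limit points of this quantity lie between $H_\omega[p|m]$ and
$\max_{|q-p|\le\eta}H_\omega[q|m]$. Integrate the conditional probability over
the event that $\omega_n$ lies in a small ball around $\omega$. Shrink the ball
and then let $\eta\to0$. We find that
\begin{equation}
\text{the pair $(\omega_n,p_n)$ has entropy }H_\omega[p|m]-J(\omega).
\label{joint}
\end{equation}
The contraction principle gives (\ref{rep}). Note that this argument uses Axiom
B for one system at a time.

Conversely, let $\alpha/g\to\infty$ and $\alpha/(gN)\to0$. We claim that every
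$\omega\in\Omega$ is the limit of $\omega_n$ for some deterministic weights.
The set of such limits is closed, so it suffices to treat the dense set of
points for which $a$ has finitely many nonzero terms and
$\rho=(\sum_ja_j)\Delta_\infty+\sum_is_i\Delta_{b_i}$ is a finite sum with
$0<b_i<\infty$. Take the weights $a_j$ together with
$\lfloor s_i\alpha/(gb_i)\rfloor$ copies of $gb_i/\alpha$, and normalize. This
uses $O(\alpha/g)=o(N)$ nonzero weights and has the required limit.

Given $J$, choose a dense sequence $(\omega^i,t_i)$ in the set
$\{(\omega,t):J(\omega)\le t<\infty\}$, with $t_1=0$. For each $i$ choose
weights with $\omega_n^i\to\omega^i$. Let $i_n\to\infty$ so slowly that the
convergence is uniform over $i\le i_n$. Select an index $i\le i_n$ with
probability proportional to $2^{-i}e^{-\alpha t_i}$ and use the corresponding
weights. The normalizing constant lies in $[\frac12,1]$. Then $\omega_n$ has
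entropy $-J$: density gives the lower bound and lower semicontinuity the upper
bound. By (\ref{joint}), $p_n$ has the entropy (\ref{rep}). \qed

\subsection{The posteriors}

To prove Corollary \ref{post}, let $\omega$ attain the maximum in (\ref{rep})
at $p$. Write $p=y+c_0$, with $c_0\in C_\omega$ and $G(y)=H_\omega[p|m]$. Let
$x_*$ maximize $f$ and put $c_*=\rho\{\infty\}\Delta_{x_*}\in C_\omega$. Define
\[
y_\lambda=\int\rho^\circ(d\beta)\,\gamma(\lambda\beta f),\qquad
0\le\lambda<\infty .
\]
The limit $y_\infty$ is $\rho\{0\}m$ plus a vector supported where $f$ is
largest. By (\ref{dual}),
$G(y_\lambda)=\Lambda_{\rho^\circ}(\lambda f)-\lambda\langle f,y_\lambda\rangle$
is continuous in $\lambda<\infty$ and vanishes at $\lambda=0$.

We claim that some $\lambda\in[0,\infty]$ satisfies both
$G(y_\lambda)\ge G(y)$ and $\langle f,y_\lambda\rangle\ge\langle f,y\rangle$.
If $G(y)=0$ then $y=y_0$. If $G(y_\lambda)=G(y)$ for some $0<\lambda<\infty$,
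the second inequality follows from (\ref{dual}). Otherwise $G(y_\lambda)>G(y)$
for all finite $\lambda$. Then $\lambda=\infty$ works, by upper semicontinuity
and the form of $y_\infty$.

The distribution $p'=y_\lambda+c_*$ satisfies the constraint, and
$H[p'|m]\ge G(y_\lambda)-J(\omega)\ge H[p|m]$. By uniqueness $p=p'$, which has
the stated form. \qed

\subsection{Local entropies}

We prove Theorem \ref{local}. Clearly (i) implies (ii).

Assume (ii). Let $T\subset I$ be a finite set containing $0$ and numbers of both
signs. Take $X=T$ and $f(t)=t$. As $E_\varphi$ takes values on both sides of
$1$ on $T$, there is a prior $m>0$ for which $p(t)=m(t)E_\varphi(t)$ is
normalized. By strict convexity,
\[
H_\varphi[q|m]<H_\varphi[p|m]-\langle f,q-p\rangle\qquad(q\ne p).
\]
So $p$ is the unique maximizer of $H_\varphi$, and hence of $H$, subject to
$\langle f,q\rangle\ge\langle f,p\rangle$. It is strictly preferred to
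$\Delta_{\max T}$, so $H[p|m]$ is finite and Corollary \ref{post} applies.

By (\ref{canon}), each ratio $\gamma(\beta f)/m$ is a positive multiple of
$E_*(bt)$ for some $b\ge0$. In the quantum case $b=\beta/z<1/\max T$. Thus
there is a measure $\mu_T$ on $[0,\infty)$ for which (\ref{kernel}) holds at
every point of $T$ except possibly the largest. Taking $t=0$ shows that it is a
probability measure.

Let $T$ increase to a dense subset of $I$. Fix $t<t'$ in this subset, with
$t'>0$. In the classical case the identity
$\int e^{bt'}d\mu_T=E_\varphi(t')$, valid for large $T$, makes the $\mu_T$
tight and $e^{bt}$ uniformly integrable. In the quantum case the $\mu_T$ are
eventually carried by $[0,1/t']$, on which $E_*(bt)$ is continuous. So a weak
limit point $\mu$ satisfies (\ref{kernel}) on a dense set, and by monotonicity
on all of $I$. In the quantum case it is carried by $[0,1/\sup I]$. Since
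$\mu\{0\}\le\inf E_\varphi=0$, we have (iii).

Now assume (iii). Let $\varphi_*(r)$ be $r\log r-r+1$ in the classical case and
$r-1-\log r$ in the quantum case, so that $S_*=H_{\varphi_*}$. The Legendre
transforms of $\varphi$ and $\varphi_*$ are $\Psi(t)=\int_0^tE_\varphi$ and
$\Psi_*(t)=\int_0^tE_*$, and (\ref{kernel}) gives
$\Psi(t)=\int b^{-1}\Psi_*(bt)\,\mu(db)$ on $I$. If $r=\int r_b\,\mu(db)$ with
$r_b\ge0$, it follows that
\begin{equation}
\varphi(r)=\sup_{t\in I}\int\frac{\mu(db)}b\big(r_b\,bt-\Psi_*(bt)\big)
\le\int\frac{\mu(db)}{b}\,\varphi_*(r_b). \label{young}
\end{equation}
For $r>0$ there is equality when $r_b=E_*(b\varphi'(r))$.

Fix a system and a distribution $p>0$, and put $f=\varphi'(p/m)$ and
$Z_b=\langle E_*(bf),m\rangle$. Then $\int Z_b\,\mu(db)=1$. Let $\beta(b)=b$ in
the classical case and $\beta(b)=bZ_b$ in the quantum case. Both maps are
strictly increasing. Let $\rho$ be the image of $Z_b\,\mu(db)$ under this map,
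and $\omega=(\rho,0)$. For any system $(X',m')$ and any distribution $q$ on it,
direct substitution gives
\[
\frac1b\sum_{x}m'(x)\,\varphi_*\Big(\frac{Z_bq(x)}{m'(x)}\Big)
=\frac{\varphi_*(Z_b)}b-\frac{Z_b}{\beta(b)}\,S_*[q|m'].
\]
Apply (\ref{young}) at each $x$ with $r_b=Z_bq_{\beta(b)}(x)/m'(x)$, and
average with respect to $m'$. We obtain
\begin{equation}
H_\varphi[p'|m']\ge H_\omega[p'|m']-j,\qquad
j=\int\frac{\mu(db)}b\,\varphi_*(Z_b), \label{touch}
\end{equation}
for all $p'$ and $m'$. The choice $q_{\beta(b)}=mE_*(bf)/Z_b$ shows that $j$ is
finite and that equality holds at $(p,m)$.

Define, for every $\omega\in\Omega$,
\[
J(\omega)=\sup\Big\{\Lambda_\rho(f')-
\max_q\big(\langle f',q\rangle+H_\varphi[q|m']\big)\Big\},
\]
where the supremum is over all systems $(X',m')$ and all $f'$. This function is
lower semicontinuous and nonnegative, and it vanishes at $\rho=\Delta_0$.
Because $H_\varphi$ is concave and upper semicontinuous, (\ref{dual2}) shows
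that $J(\omega)$ is the least $j$ for which $H_\omega-j\le H_\varphi$ on all
systems. Let $H$ be given by (\ref{rep}) with this $J$. Then $H$ is
quantifiable and $H\le H_\varphi$. By (\ref{touch}) equality holds at every
$p>0$. It extends to the boundary, since $H$ is upper semicontinuous and
$H_\varphi$ is continuous along segments. This proves (i). \qed

\medskip
Finally we prove Corollary \ref{delta}. For $S_\delta$ we have
$\varphi'(r)=(1-r^{\delta-1})/(1-\delta)$. The right side of (\ref{kernel})
cannot tend to zero at a finite $t$, so (iii) forces $\varphi'(0+)=-\infty$.
This excludes $\delta>1$. For $\delta=1$ we have $E_\varphi(t)=e^t$, and for
$\delta<1$
\[
E_\varphi(t)=(1-t/s)^{-s},\qquad s=1/(1-\delta).
\]
In the classical case take $\mu=\Delta_1$ for $\delta=1$, and the gamma law of
shape $s$ and mean $1$ for $\delta<1$. In the quantum case the right side of
(\ref{kernel}) is at least a constant times $1/|t|$ as $t\to-\infty$, which
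excludes $0<\delta\le1$. For $\delta=0$ take $\mu=\Delta_1$. For $\delta<0$ take
the law of $B/s$, where $B$ has the beta distribution with parameters $s$ and
$1-s$. Euler's integral gives $\E\,(1-xB)^{-1}=(1-x)^{-s}$ for $x<1$. \qed

\section{How much confidence do the other entropies require?}

We now drop Axiom C. For the family $S_\delta$ nothing changes until the
confidence is much larger than the number of unknowns.

\begin{theorem}\label{threshold}
Let $N,\alpha\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha/(gN)\to\infty$, then every $H_\varphi$ is the entropy of
some ensembles satisfying Axioms A and B.
\item[(b)] Suppose unitarily invariant ensembles with $\alpha=O(N^2)$ satisfy
(\ref{ldp}) for one system. Then every $p$ that vanishes at some point is a
minimizer of $H[\,\cdot\,|m]$.
\item[(c)] Suppose classical ensembles with $\alpha=O(N)$ satisfy Axioms A and
B. If $\varphi'(0+)>-\infty$, then $H$ does not have the same ranking as
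$H_\varphi$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{vn}
Corollary \ref{delta} remains true if Axiom C is weakened to $\alpha=O(gN)$.
Moreover, let $d\ge3$ be fixed and let $N,\alpha\to\infty$ with $d$ dividing
$N$. There are unitarily invariant ensembles on
$\mathbb C^d\otimes\mathbb C^{N/d}$ whose reduced states on $\mathbb C^d$ obey
(\ref{ldp}) with the von Neumann entropy $-\Tr p\log p-\log d$ if and only if
$\alpha/N^2\to\infty$.
\end{corollary}

\emph{Proof of (a).} Put $\theta=gN/\alpha$. Let $L\to\infty$ so slowly that
$\theta\max_{[1/L,L]}\varphi\to0$. Let $\mathcal K$ be the convex set of states
for which $NW$ has spectrum in $[1/L,L]$. Give $W$ a density on $\mathcal K$
proportional to $e^{-\alpha\Phi(W)}$, where $\Phi(W)=N^{-1}\Tr\varphi(NW)$ is
convex and nonnegative.

For $W_0\in\mathcal K$ the set $(1-\theta)W_0+\theta\mathcal K$ fills a fraction
$\theta^{gN-1}=e^{-o(\alpha)}$ of $\mathcal K$, and on it
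$\Phi\le\Phi(W_0)+o(1)$. Taking $W_0=\mathbf 1/N$ shows that the mean of
$e^{-\alpha\Phi}$ over $\mathcal K$ is $e^{-o(\alpha)}$. Taking $W_0$ equal to
$p(x)/N_x$ on cell $x$ gives the lower bound in (\ref{ldp}) for $p>0$, and by
approximation for all $p$. Averaging $W$ over the symmetries that preserve the
cells gives $\Phi(W)\ge\sum_x(N_x/N)\,\varphi(Np_n(x)/N_x)$, and hence the upper
bound. \qed

\medskip
For (b) and (c) pass to a subsequence with $\alpha/(gN)\to\kappa<\infty$.
Suppose first that $\kappa=0$. Then (c) follows from Theorem \ref{local}, since
(\ref{kernel}) forces $\varphi'(0+)=-\infty$. For (b), let $p$ vanish somewhere
and let $H[p|m]$ be finite. In (\ref{Homega}), $\tilde S[q_\beta|m]$ is finite
only if $q_\beta>0$, so the maximum in (\ref{rep}) must be attained at
$\rho=\Delta_\infty$. For this $\omega$ we have $H_\omega\equiv0$, and thus
$H\ge-J(\omega)=H[p|m]$ everywhere.

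From now on $\kappa>0$. For $\eta>0$ put $k=\lfloor\eta N\rfloor$ and let
$A_\eta$ be the event $\sum_{j>k}w_j\le\eta$. Both proofs use one observation.
Suppose that
\begin{equation}
\limsup_n\frac1\alpha\log\Pb(A_\eta)\ge H[p|m]\qquad\text{for all small }\eta.
\label{conc}
\end{equation}
Then $H[q|m]\ge H[p|m]$ for every $q$ in the quantum case, and for every point
mass $q$ in the classical case. Indeed, fix $r>0$, and in the quantum case take
$q>0$ first. The vectors $v_1,\dots,v_k$ are all within $r$ of $q$ with
probability at least $e^{-Cgk}=e^{-O(\eta)\alpha}$. This follows from
(\ref{steer}) in the quantum case and by counting in the classical case. This
event is independent of $A_\eta$, and together they imply
$|p_n-q|\le r+2\eta$. Let $\eta\to0$ and $r\to0$ and use upper semicontinuity.

\medskip
\emph{Proof of (b).} Let $p(x)=0$. Take $\eta$ small and fix weights outside
$A_\eta$. Put $l=\lfloor\eta k\rfloor$ and $s=\lfloor m(x)N/2\rfloor$. The
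numbers $kw_j$, $j>k$, lie in $[0,1]$ and have sum at least $l$. So they
dominate a convex combination of indicator functions of sets of size $l$. By
Jensen's inequality and the symmetry of the frame,
\[
\E\,e^{-tkp_n(x)}\le\E\exp\Big(-t\sum_{j\le l}v_j(x)\Big),\qquad t>0 .
\]
For $j\le l$ the orthogonal complement of $u_1,\dots,u_{j-1}$ contains an
$s$-dimensional subspace of the span of cell $x$. Conditionally, then, $v_j(x)$
is at least a beta variable with parameters $s$ and $N-j+1-s$. The density of
that variable is at most $N^sy^{s-1}/(s-1)!$, so the conditional mean of
$e^{-tv_j(x)}$ is at most $(N/t)^s$. With $t=N/\varepsilon$, Markov's
inequality gives
\[
\Pb\big(p_n(x)\le\varepsilon\ \big|\ w\big)\le e^{kN}\varepsilon^{sl}.
\]
Both $kN$ and $sl$ are of order $\alpha$, so the exponent of this bound tends to
$-\infty$ as $\varepsilon\to0$. But the exponent of
$\Pb(p_n(x)\le\varepsilon)$ is at least $H[p|m]$ for every $\varepsilon$. Hence
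(\ref{conc}) holds, and (b) follows. \qed

\medskip
\emph{Proof of (c).} Suppose the rankings agree. Take $X=\{1,2,3\}$ with
uniform $m$. Then $H=h(H_\varphi)$ for a strictly increasing $h$, and
$H_\varphi$ is Lipschitz. On the open edge $p(1)=0$ the values of $H_\varphi$
fill an interval and exceed its value at the vertices. A monotone function is
differentiable almost everywhere, so we can choose $p$ on this open edge with
\begin{equation}
H[q|m]\le H[p|m]+C|q-p|\qquad\text{for $q$ near $p$}. \label{lip}
\end{equation}
Since $p$ is preferred to the vertices, (\ref{conc}) fails for some $\eta$,
which we fix. For every $\varepsilon>0$ the event $\mathcal E$ that
$|p_n-p|<\varepsilon$ and $A_\eta$ fails then has probability at least
$e^{\alpha(H[p|m]-o(1))}$.

Call a weight \emph{medium} if it lies in $[\eta/(2N),1/k]$. Outside $A_\eta$
the medium weights have total mass at least $\eta/2$. So there are at least
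$2cN$ of them, for a constant $0<c<1/10$. Take $0<t<c$,
$l=\lfloor tN\rfloor$ and $\varepsilon=\eta t/4$. On $\mathcal E$ cell 1 has
mass below $\varepsilon$ and thus holds at most $l$ medium weights.

Given the weights, all assignments of the indices $j$ to cells of the
prescribed sizes are equally likely. From an assignment in $\mathcal E$ form a
new one by exchanging $l$ medium weights outside cell 1 with $l$ weights in
cell 1 that are not medium. This yields at least $(cN/l)^{2l}$ new assignments,
and it moves $p_n$ by at most $2(l/k+\varepsilon)=O(t)$. A new assignment has
at most $2l$ medium weights in cell 1. To recover the old one we must name the
weights that entered, their former cells, and the weights that left. So it
arises in at most $2^{2l}2^l\binom Nl\le(8eN/l)^l$ ways. The new assignments
therefore have probability at least $(c^2N/(8el))^l\,\Pb(\mathcal E)$, and
\[
\max_{|q-p|\le C't}H[q|m]\ \ge\ H[p|m]+\frac t\kappa\log\frac{c^2}{8et},
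\]
with $C'$ independent of $t$. For small $t$ this contradicts (\ref{lip}). \qed

\medskip
\emph{Proof of Corollary \ref{vn}.} Part (c) excludes $\delta>1$ in the
classical case. For $\delta>0$ and a uniform prior on at least three points,
$S_\delta$ strictly prefers $\frac12(\Delta_1+\Delta_2)$ to $\Delta_1$. So part
(b) excludes $\delta>0$ in the quantum case.

If the reduced states have the von Neumann entropy, their diagonals have
entropy $S$, by contraction. By (b) no subsequence can then have
$\alpha=O(N^2)$. Conversely, the proof of (a) applies to reduced states, with
$\varphi(r)=r\log r-r+1$. One takes $W_0=p\otimes(d/N)\mathbf 1$ for the lower
bound and averages over the unitaries of the second factor for the upper bound.
\qed

\section{Assorted remarks}

\subsection{Continuous spaces}

Suppose that for each $\alpha$ we are given a random probability measure on
$[0,1)$ whose law is invariant under the bijections that preserve length. This
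is coordinate invariance, imposed on the probability of distributions. A system
is obtained by cutting $[0,1)$ into intervals of lengths $m(x)$. The masses of
$N$ equal intervals satisfy Axiom A for every $N$, and we are free to take
$N\ge e^{\alpha^2}$. The expected mass of an interval is its length. So rounding
the cuts to multiples of $1/N$ changes $p_n$ by more than $\eta$ with
probability $O(e^{-\alpha^2}/\eta)$, which does not affect (\ref{ldp}). Thus the
entropy of any such family, when it exists, is classically quantifiable, and
Axiom C is no additional assumption.

\subsection{Density matrices}

Suppose quantum ensembles satisfy the three axioms with entropy $H$, and that a
fixed $d$ divides every $N$. Then the reduced state on $\mathbb C^d$ also has an
entropy. Its value at a density matrix $p$ is $H$ of the list of eigenvalues of
$p$, relative to the uniform prior.

To see this, repeat Sections 3.1--3.3 with $f$ a Hermitian $d\times d$ matrix,
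$F=f\otimes\mathbf 1$, $v_j$ the reduced state of $u_j$, and
$\tilde S[q]=d^{-1}\log\det(dq)$. No step changes. In the quantum case
$H_\omega$ is concave, so by (\ref{dual2}) it is the Legendre transform of
$\Lambda_\rho$. The latter depends only on the eigenvalues of $f$, so by the
trace inequality of von Neumann $H_\omega$ takes the same value on $p$ as on
its eigenvalues. The resulting entropy does not depend on the subsequence
chosen in Section 3.3, and it therefore holds for the whole sequence.

Corollary \ref{vn} does not conflict with the axiomatic derivations of the
quantum relative entropy \cite{WGE,Vanslette}, which do not ask it to be the
exponent of an ensemble. Nor does it conflict with results on many copies of a
fixed system, where the number of copies is far larger than the number of
parameters.

\subsection{Comments on the methods and on earlier results}

The quantum half of Lemma \ref{laplace}(a) is a case of the rank one spherical
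integral of Guionnet and Ma\"{\i}da \cite{GM}. Successive conditioning is used
for finite rank in \cite{GH}, and Husson and Ko \cite{HK} treat bounded
matrices of rank $o(N)$. We needed full rank and unbounded $\beta_j$, which is
why a proof was included. The sequence $a$ is Kingman's parameter for
exchangeable partitions \cite{Kingman}. The step from fixed to random weights
follows the theory of large deviations for mixtures \cite{DiZ}. In the
classical case the functions $\Lambda_\rho$ are among the monotone additive
statistics of \cite{MPST}.

The classical implication from (iii) to (i) in Theorem \ref{local} is close to
known results on processes with independent increments \cite{LS,GG}, and the
range $\delta\le1$ is familiar for independent nonnegative weights \cite{BS}.
What is added in the classical case is that, under our hypotheses, neither
dependence nor a monotone rescaling of the entropy enlarges the list. The two
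kernels in (\ref{kernel}) are those of classical and free infinitely divisible
laws on a half-line, which correspond under the bijection of Bercovici and Pata
\cite{BP}.

\section{Can the counting argument be avoided?}

\subsection{A converse to the counting argument}

Boltzmann obtained $S$ by distributing $\alpha$ equal quanta at random. One may
wonder whether a quite different symmetric mechanism could yield the same
entropy. Under Axiom C it cannot, in the following sense.

\begin{theorem}\label{quanta}
Assume Axioms A and C, and suppose (\ref{ldp}) holds with $H=S_*$ on one
system. Let $p>0$ be such that $p/m$ takes at least three values. Then for
every open neighborhood $V$ of $\Delta_1$ and all sufficiently small $\eta$,
\[
\Pb\big(\rho_n\in V\ \big|\ |p_n-p|<\eta\big)\to1 .
\]
\end{theorem}

Thus, when such a fluctuation occurs, almost all the mass is carried by weights
close to $g/\alpha$. Classically these are about $\alpha$ equal quanta. In the
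quantum case the state is close to a normalized projection of rank about
$\alpha/N$.

\subsection{Proof}

Choose $f$ with $\gamma(f)=p$, namely $f=\log(p/m)$ or $f=-m/p$. Define
\[
D(\rho)=\sup_{f'}\{\Lambda_\rho(f')-\psi(f')\}-\{\Lambda_\rho(f)-\psi(f)\}\ge0 .
\]
This is lower semicontinuous. We show that it can vanish only at
$\rho=\Delta_1$.

If $D(\rho)=0$, every subgradient of $\Lambda_\rho$ at $f$ is a subgradient of
$\psi$. With $x_*$ a maximizer of $f$, this gives
\begin{equation}
\gamma(f)=\int\rho^\circ(d\beta)\,\gamma(\beta f)+\rho\{\infty\}\Delta_{x_*}.
\label{extreme}
\end{equation}
Let $t_1<t_2<t_3=\max f$ be values of $f$. In the classical case the convex
function
\[
t\mapsto\int\rho^\circ(d\beta)\,e^{(\beta-1)t+\psi(f)-\psi(\beta f)}
\]
equals $1$ at $t_1$ and $t_2$ and is at most $1$ at $t_3$. It is therefore
constant on $[t_1,t_3]$, so $\rho^\circ$ is concentrated at $\beta=1$.

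In the quantum case put $z_\beta=z(\beta f)$ and
\[
R(t)=\Big(\int\frac{\rho^\circ(d\beta)}{z_\beta-\beta t}\Big)^{-1},
\qquad t\le t_3 .
\]
By the Cauchy--Schwarz inequality $R''\le0$, with equality only if the
functions $z_\beta-\beta t$ are proportional to one another for
$\rho^\circ$-almost all $\beta$. By (\ref{extreme}), $R(t)$ equals $z_1-t$ at
$t_1$ and $t_2$ and is at least $z_1-t$ at $t_3$. So $R(t)=z_1-t$ on
$[t_1,t_3]$, and almost every $z_\beta-\beta t$ is a multiple of $z_1-t$.
Normalization of $\gamma(\beta f)$ makes the factor $1$, and hence $\beta=1$.
In both cases (\ref{extreme}), evaluated where $f=t_1$, now gives
$\rho=\Delta_1$.

By compactness $D\ge D_0>0$ outside $V$. Along any subsequence for which
(\ref{joint}) holds we have $H_\omega-J(\omega)\le S_*$, and therefore
$J(\omega)\ge\sup_{f'}\{\Lambda_\rho(f')-\psi(f')\}$. With (\ref{dual2}) this
gives
\[
H_\omega[q|m]-J(\omega)\le\psi(f)-\langle f,q\rangle-D(\rho)
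=S_*[p|m]-\langle f,q-p\rangle-D(\rho).
\]
So the event that $\rho_n\notin V$ and $|p_n-p|<\eta$ has exponent at most
$S_*[p|m]+\eta\max|f|-D_0$. This bound is the same for all subsequences. The
event $|p_n-p|<\eta$ has exponent at least $S_*[p|m]$, and the theorem follows
for $\eta\max|f|<D_0$. \qed

\section{Conclusions}

We have determined the entropies that are exponents of symmetric ensembles at
fine resolution. There are many, in agreement with the conclusion of
\cite{Caticha} that entropy is not unique. But for each kind of symmetry they
all come from one entropy, maximized on a larger space. For permutations this
gives a general form to the idea, raised in \cite{Plastino} and noted in
\cite{Caticha}, that a generalized entropy can be an ordinary one with some
variables hidden. For unitaries the basic entropy is the dual $\tilde S$, which
thereby acquires a role of its own.

Two limits of the results should be kept in mind. When $\alpha$ is comparable
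to the number of parameters we have decided which rankings in the family
$S_\delta$ are excluded, but we have not classified all entropies. And full
unitary symmetry gives a quantum subsystem the maximally mixed prior.
Non-uniform priors appear here only for the outcomes of a projective
measurement. A general prior density matrix would require a smaller symmetry
group, and we make no claim about that case.

\end{document}
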